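# A lightly damped Gauss-Newton method solves randomly perturbed complementarity problems beyond the $P_0$ class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damped Gauss-Newton methods for the nonlinear complementarity problem (NCP) find stationary points of a merit function. Without the $P_0$-property these points need not be solutions. We study the NCP with $F=f+\Xi$, where $f$ is a smooth uniform $P$-function or strongly monotone function with modulus $m$, and $\Xi$ is a smooth nondegenerate Gaussian field with i.i.d. components and mean-square Lipschitz constant $\sigma$. Suppose that $\sigma<m$, that the data obey bounds independent of the dimension $n$, that the starting point is independent of $\Xi$, and that the damping coefficient is small. We prove that, with probability $1-e^{-\Omega(n)}$, the nonmonotone damped Gauss-Newton method converges to a solution at a linear rate independent of $n$, and finally superlinearly. Affine perturbations are covered if a small random term is added to the search direction. For every $\sigma\in(0,m)$ the class contains problems whose merit function has exponentially many local minimizers that are not solutions. For every $\sigma>m$ it contains solvable problems on which the method fails.

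**Keywords:** nonlinear complementarity problem, Gauss-Newton method, nonmonotone line search, Gaussian random field, sharp threshold.

## 1. Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

A standard approach rewrites (1) as an equation $H(x)=0$ by means of the Fischer-Burmeister function and decreases $\psi=\frac12\|H\|^2$ by damped Gauss-Newton steps [11, 16]. Dong [6] combined these steps with an averaged nonmonotone line search in the spirit of [20]. The resulting method is well defined for every $F$, and its accumulation points are stationary for $\psi$.

To conclude that a stationary point solves (1), one assumes that $F$ is a $P_0$-function [7], or imposes a regularity condition at the unknown limit point [5, 6]. Recent complexity bounds for linear problems, such as [12], concern $P_*$-matrices, which are again $P_0$. Yet the experiments in [6] solve random problems without the $P_0$-property in a number of iterations that hardly changes with $n$. This raises the question of whether the method can be proved to find solutions on a broad class of problems where $\psi$ does have bad stationary points.

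Random problems have been studied from other viewpoints. Consider the linear problem with matrix $I+\sigma G$, where $G$ has independent $N(0,1/n)$ entries. Its solution is analysed in [4, 10], with proofs for $\sigma<1/\sqrt2$, where the problem is monotone. Fyodorov and Khoruzhenko [8] computed the expected number of zeros of a multiple of the identity plus an isotropic Gaussian field, and found a transition from one to exponentially many. Montanari and Subag [13] analysed algorithms for isotropic Gaussian equations on a sphere. Statistical physics methods indicate that gradient flow can avoid bad minima in spiked models [14].

In this paper we take an arbitrary well-behaved problem and perturb it, as in smoothed analysis [15], but by an amount that can destroy its structure. Let $F=f+\Xi$, where $f$ is a smooth uniform $P$-function or strongly monotone function with modulus $m$. Let $\Xi$ be a smooth centered Gaussian field with i.i.d. components, with $\mathbb E\|\Xi(x)\|^2$ bounded below, and with

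$$\mathbb E\|\Xi(x)-\Xi(y)\|^2\le\sigma^2\|x-y\|^2 .$$

Under the dimension-free bounds of Section 2.2 we prove three results, each with probability $1-e^{-\Omega(n)}$.

1. If $\sigma<m$, the damping coefficient is small and $x^0$ is independent of $\Xi$, then the iterates converge to a solution, and $\|H(x^k)\|\le\vartheta^k\|H(x^0)\|$ with $\vartheta<1$ independent of $n$ (Theorem 3.1). This holds for the algorithm of [6] without change if $\Xi$ satisfies a nondeterminism condition, (A3). Other fields, including affine ones, are covered by adding a small random term to the direction.
2. For every $\sigma\in(0,m)$ there are such problems for which $\psi$ has exponentially many local minimizers that do not solve (1) (Theorem 4.1). So the first result cannot be obtained by showing that stationary points are solutions.
3. For every $\sigma>m$ there are solvable problems of this form on which the residual stays bounded away from zero, for any fixed parameters (Theorem 4.2).

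The idea is that a Newton step can be approximated using a bounded number of values and directional derivatives of $\Xi$. On adaptively chosen queries of this kind, the field behaves as if $\sigma$ were its true Lipschitz constant. We use the Gaussian conditioning technique of Bolthausen [1], followed by Gordon's inequality [9]. Applying a Gaussian comparison inequality after such conditioning is an idea of Celentano [2]. To our knowledge, Theorem 3.1 is the first global guarantee for this family of methods on a class of NCPs whose merit functions can have exponentially many spurious local minimizers.

## 2. The problem class and the method

### 2.1 The reformulation of the NCP

Norms are Euclidean or operator norms, and $s_{\min}$ denotes the smallest singular value. We write $z_\pm=\max(\pm z,0)$ componentwise. Put

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad w_i(x)=(x_i,F_i(x)),$$

$$H_i(x)=\phi(w_i(x)),\qquad \psi(x)=\tfrac12\|H(x)\|^2 .$$

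The zeros of $H$ are the solutions of (1). Let $\Omega=\{(a,b):(1-a)^2+(1-b)^2\le1\}$. On $\Omega$ we have $a,b\ge0$ and $a+b>1/2$. The following facts are standard [5, 7, 11, 18].

**Lemma 2.1.** (a) *We have $(2-\sqrt2)|\min(a,b)|\le|\phi(a,b)|\le(2+\sqrt2)|\min(a,b)|$. The function $\phi$ is $2$-Lipschitz in each variable, and $\nabla(\phi^2)$ is Lipschitz on $\mathbb R^2$.*

(b) *Every $V\in\partial H(x)$ has the form $V=-(A+BF'(x))$ with $A=\mathrm{diag}(a_i)$, $B=\mathrm{diag}(b_i)$ and $(a_i,b_i)\in\Omega$. If $w_i(x)\ne0$, then*

$$(a_i,b_i)=(1,1)-w_i(x)/\|w_i(x)\|. \tag{2}$$

(c) *$\psi$ is continuously differentiable and $\nabla\psi(x)=V^TH(x)$ for all $V\in\partial H(x)$. If $F'$ is locally Lipschitz, then $H(x)-H(x^*)-V(x-x^*)=O(\|x-x^*\|^2)$ as $x\to x^*$ with $V\in\partial H(x)$.*

(d) *If $F$ is a $P_0$-function, every stationary point of $\psi$ solves (1).*

### 2.2 Randomly perturbed problems

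We consider

$$F(x)=f(x)+Gh(x), \tag{3}$$

where $f:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^p$ and the starting point $x^0$ are deterministic, and $G$ is an $n\times p$ matrix with independent $N(0,1/n)$ entries. The components of $\Xi=Gh$ are then independent Gaussian fields with covariance $h(x)^Th(y)/n$.

The number $p$ is arbitrary. We allow $p=\infty$, with $\mathbb R^p=\ell^2$. In that case $Gh$ is the $C^2$ version of the field, which exists under (A2) below, and $G$ is applied only to finite linear combinations of vectors $h(x)$ and $h'(x)v$.

The constants $\kappa,\sigma>0$ and $L\ge1$ and the function $\rho$ below do not depend on $n$.

**(A1)** $\|f'(x)\|\le L$ for all $x$, $f'$ is $L$-Lipschitz, and $\|\min(x^0,f(x^0))\|\le L$. For every $x$ and every diagonal $D$ with entries in $[0,1]$, the matrix $N=I-D+Df'(x)$ is nonsingular and

$$\|N^{-1}D\|\le\kappa. \tag{4}$$

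**(A2)** $h$ is $C^3$ and $\|h(x^0)\|\le L$. For all $x$,

$$\|h(x)\|\ge1/L,\qquad\|h'(x)\|\le\sigma,\qquad\|h''(x)\|\le L,\qquad\|h'''(x)\|\le L .$$

**(A3)** For every $k\ge1$ and $s>0$ there is $\rho(k,s)>0$ with the following property. If $\|x-y^j\|\ge s$ for $j=1,\dots,k$, then $h(x)$ has distance at least $\rho(k,s)$ from the span of the vectors $h(y^j)$ and the ranges of the $h'(y^j)$.

The quantity in (4) is the perturbation constant of Chen and Xiang [3] for $P$-matrices. Condition (A3) says that values and Jacobians of $\Xi$ at a few points do not determine its value elsewhere. It fails for affine $h$.

Let $h_0(x)=e^{-\|x\|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$, so that $h_0(x)^Th_0(y)=e^{-\|x-y\|^2/2}$. Differentiating this identity shows that $\|h_0\|=\|h_0'\|=1$ and that $\|h_0''\|$ and $\|h_0'''\|$ are bounded by absolute constants.

**Lemma 2.2.** (a) *Suppose that $f$ is strongly monotone or a uniform $P$-function with modulus $m$, that is, the sum or the maximum over $i$ of $(x_i-y_i)(f_i(x)-f_i(y))$ is at least $m\|x-y\|^2$. Then $N$ is nonsingular and (4) holds with $\kappa=1/m$.*

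(b) *For any map $h_1$ and any fixed $\varrho,\ell>0$, the map $h(x)=(h_1(x),\varrho h_0(x/\ell))$ satisfies (A3).*

**Proof.** (a) If $Nd=Du$, then $d_i(f'(x)d)_i\le d_iu_i$ for every $i$. Taking the sum or the maximum gives $m\|d\|^2\le\|d\|\|u\|$. The case $u=0$ shows that $N$ is nonsingular.

(b) It suffices to treat $h_0$. Its Gram kernel is translation invariant, so we may take $x=0$. Expand

$$Q(u)=\prod_{j=1}^k\Big(1-\frac{u^Ty^j}{\|y^j\|^2}\Big)^2=\sum_{l=0}^{2k}\langle t_l,u^{\otimes l}\rangle,\qquad\|t_l\|\le\binom{2k}{l}s^{-l}.$$

The vector $t=(\sqrt{l!}\,t_l)_l$ satisfies $t^Th_0(u)=e^{-\|u\|^2/2}Q(u)$. Hence $t$ is orthogonal to the span in (A3), and $t^Th_0(0)=1$. The distance is therefore at least $1/\|t\|\ge((2k)!)^{-1/2}(1+1/s)^{-2k}$. □

Thus (A3) holds for stationary fields with Gaussian covariance. It also holds for any field once an arbitrarily small independent field of that kind is added.

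### 2.3 The algorithm

For $\nu=0$ the following is Algorithm NDGNM of [6] with $\mu_k=\alpha\|H(x^k)\|^\beta$.

**Algorithm NDGNM($\nu$)**

**Step 1.** Fix $\gamma\in(0,1/2)$, $\eta\in(0,1)$, $\alpha,\beta>0$, $\nu\ge0$, $\tau\in(0,1]$ and numbers $\tau_k\in[\tau,1]$. Put $R_0=\psi(x^0)$ and $k=0$.

**Step 2.** Select $V_k\in\partial H(x^k)$. Stop if $\nabla\psi(x^k)=0$.

**Step 3.** Put $\mu_k=\alpha\|H(x^k)\|^\beta$ and solve $(V_k^TV_k+\mu_kI)\tilde d_k=-\nabla\psi(x^k)$. Draw $\xi_k$ uniformly from $[-n^{-1/2},n^{-1/2}]^n$, independently of $G$ and of the past. Put

$$d_k=\tilde d_k+\nu\|H(x^k)\|^2\xi_k .$$

If $\nabla\psi(x^k)^Td_k\ge0$, reset $d_k=\tilde d_k$.

**Step 4.** Let $\lambda_k$ be the largest $\lambda\in\{1,\eta,\eta^2,\dots\}$ with

$$\psi(x^k+\lambda d_k)\le R_k+\gamma\lambda\nabla\psi(x^k)^Td_k. \tag{5}$$

**Step 5.** Put $x^{k+1}=x^k+\lambda_kd_k$ and $R_{k+1}=(1-\tau_k)R_k+\tau_k\psi(x^{k+1})$. Increase $k$ by one and return to Step 2.

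Each $d_k$ is a descent direction. As in [6, Theorem 2.1], induction shows that Step 4 terminates and that

$$\psi(x^k)\le R_k\le R_{k-1},\qquad\text{where }R_{-1}:=R_0. \tag{6}$$

Statements about $x^k$ refer to those $k$ for which $x^k$ is generated.

## 3. Convergence analysis

Throughout this section (A1) and (A2) hold and $\theta:=\kappa\sigma<1$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c_1n}$ for all $n\ge n_0$, where $c_1>0$ and $n_0$ depend only on the constants fixed in the statement. Put

$$c=\frac{(1-\theta)^2}{8(1+\kappa+\kappa L)},\qquad C_1=\frac{24}{c\tau\gamma},\qquad r=8L\Big(C_1+\frac2c\Big).$$

Let $\mathcal B$ and $\mathcal B'$ be the closed balls about $x^0$ of radii $r$ and $r+1$. The letter $C$ denotes constants that depend only on $\kappa,\sigma,L,\gamma,\tau$. We call $x$ *regular* if $s_{\min}(V)\ge c$ for all $V\in\partial H(x)$. A regular stationary point is a solution. Our aim is to show that all iterates are regular.

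### 3.1 Progress at regular points

**Lemma 3.1.** *There is $L_1\ge1$, depending only on $\kappa,\sigma,L,\gamma,\tau$, such that the following event $\mathcal E$ holds w.o.p. We have $\|H(x^0)\|\le8L$. On $\mathcal B'$ the norms of $Gh$, $H$ and all $V\in\partial H$ are at most $L_1$, and $Gh$, $F$, $F'$, $H$ and $\nabla\psi$ are $L_1$-Lipschitz.*

**Proof.** W.o.p. $\|Gh(x^0)\|\le2L$, and then Lemma 2.1(a) gives $\|H(x^0)\|\le(2+\sqrt2)L+4L\le8L$.

For $j=1,2$ consider the Gaussian process $v^T(Gh)^{(j)}(x)[u_1,\dots,u_j]$, indexed by $x\in\mathcal B'$ and by $v,u_i$ in the unit ball. Its variance is at most $C/n$. By (A2), the standard deviation of an increment is at most $Cn^{-1/2}$ times the Euclidean distance between the indices. The Sudakov-Fernique inequality bounds the expected supremum by $C(r+4)$, and Gaussian concentration [19] then bounds the supremum w.o.p. Hence $(Gh)'$ and $(Gh)''$ are bounded on $\mathcal B'$. The remaining assertions follow from Lemma 2.1 and the chain rule. □

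Define

$$\nu_0=\frac1{32LL_1},\qquad\lambda_*=\frac{\eta c^2}{16L_1},\qquad\vartheta=\Big(1-\frac{\tau\gamma\lambda_*}2\Big)^{1/4},$$

and let $\Lambda$ be the finite set $\{1,\eta,\eta^2,\dots\}\cap[\lambda_*,1]$.

**Lemma 3.2.** *Let $\mathcal E$ hold, and let $\nu\le\nu_0$ and $\alpha(8L)^\beta\le c^2$. If $x^0,\dots,x^{k-1}$ are regular, then $x^k\in\mathcal B$ and*

$$\|H(x^k)\|\le\vartheta^k\|H(x^0)\|,\qquad\|x^k-x^j\|\le8LC_1\vartheta^{j-1}\quad(1\le j\le k). \tag{7}$$

*For $j<k$ no reset occurs in Step 3, $\lambda_j\in\Lambda$, and*

$$\|d_j\|\le\frac2c\|H(x^j)\|,\qquad\|\tilde d_j+V_j^{-1}H(x^j)\|\le\frac{\mu_j}{c^3}\|H(x^j)\|. \tag{8}$$

**Proof.** Write $\psi_j=\psi(x^j)$. We argue by induction on $j<k$, with the hypothesis $\|x^j-x^0\|\le8LC_1$.

By (6), $\|H(x^j)\|\le8L$, so $\mu_j\le c^2$. The singular value decomposition of $V_j$ gives the second bound in (8), as well as $\|\tilde d_j\|\le\|H(x^j)\|/c$ and $-\nabla\psi(x^j)^T\tilde d_j\ge\psi_j$. Since $\|\xi_j\|\le1$ and $\nu\le\nu_0$, we obtain the first bound in (8) and $-\nabla\psi(x^j)^Td_j\ge\psi_j/2$. So there is no reset, and Steps 4 and 5 give

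$$R_j-R_{j+1}\ge\tfrac12\tau\gamma\lambda_j\psi_j,\qquad R_{j-1}-R_j\ge\tau(R_{j-1}-\psi_j). \tag{9}$$

The segment from $x^j$ to $x^j+d_j$ lies in $\mathcal B$, and $\|d_j\|^2\le-16c^{-2}\nabla\psi(x^j)^Td_j$. Hence (5) holds for all $\lambda\le c^2/(16L_1)$, and $\lambda_j\in\Lambda$. Adding the two inequalities in (9) yields $R_{j+1}\le\vartheta^4R_{j-1}$. Therefore $R_{j+1}\le\vartheta^{2(j+1)}R_0$.

The function $R\mapsto(R-\psi_j)/\sqrt R$ is increasing, so (9) also gives

$$\lambda_j\sqrt{R_j}\le\frac{\lambda_j\psi_j}{\sqrt{R_j}}+\frac{R_{j-1}-\psi_j}{\sqrt{R_{j-1}}}\le\frac4{\tau\gamma}\Big(\sqrt{R_{j-1}}-\sqrt{R_{j+1}}\Big).$$

Summing and using (8), we get $\|x^{j+1}-x^i\|\le C_1\sqrt{R_{i-1}}$ for $0\le i\le j$. The case $i=0$ closes the induction, and (7) follows. □

### 3.2 Points computed from few queries

A *scheme of length $l$* makes queries $u_1,\dots,u_l\in\mathbb R^p$, each of the form $h(x)$ or $h'(x)v$, and receives the answers $Gu_j$. Each query is a Borel function of the earlier answers. An *output* is a Borel function of all the answers. We write $P$ for the orthogonal projector onto the span of the queries. The next lemma is the conditioning argument of [1] in its simplest form.

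**Lemma 3.3.** *On an enlarged probability space, $GP=\sum_{j\le l}g_je_j^T$, where $Y=[g_1,\dots,g_l]$ has independent $N(0,1/n)$ entries and the nonzero $e_j$ form an orthonormal basis of the range of $P$. The $e_j$ and all answers are functions of $Y$. Given $Y$, the matrix $G(I-P)$ has the law of $\tilde G(I-P)$, where $\tilde G$ is an independent copy of $G$.*

**Proof.** Apply the Gram-Schmidt process to the queries to obtain $e_j$, and put $g_j=Ge_j$. If $u_j$ lies in the span of the earlier queries, put $e_j=0$ and draw $g_j$ afresh. The vector $e_j$ is determined by $g_1,\dots,g_{j-1}$. By induction, given these vectors, $G$ acts as a fresh Gaussian matrix on the orthogonal complement of $e_1,\dots,e_{j-1}$. Its action on $e_j$ is independent of its action on the rest of that complement. □

**Lemma 3.4.** *There is $c_0\in(0,1]$, depending only on $\theta$, with the following property. Let a scheme of length $l$ output a point $\bar x$ and an $n\times n$ matrix $T$ with $\|T\|\le\kappa$. If $n\ge n_0(l,\theta)$, then with probability at least $1-e^{-2c_0n}$,*

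$$\theta\|GP\|\le\frac{1+\theta}2,\qquad s_{\min}\big(I+TGh'(\bar x)\big)\ge\frac{(1-\theta)^2}2. \tag{10}$$

**Proof.** We use Gordon's min-max theorem [9] in the following form (cf. [17]). Let $d$ and $v$ range over compact sets, and let $a(v)$, $b(d)$ and $\chi(d,v)$ be continuous. Let $\tilde G,g,g'$ have independent $N(0,1/n)$ entries. Then for every $t$,

$$\mathbb P\Big(\min_d\max_v\{a^T\tilde Gb+\chi\}<t\Big)\le2\,\mathbb P\Big(\min_d\max_v\{\|b\|\,g^Ta+\|a\|\,g'^Tb+\chi\}\le t\Big). \tag{11}$$

To check Gordon's hypotheses, add to the first process $\|a\|\|b\|$ times an independent $N(0,1/n)$ variable. Its covariance then exceeds that of the second process by $(\|a\|\|\bar a\|-a^T\bar a)(\|b\|\|\bar b\|-b^T\bar b)/n\ge0$, with equality when $d=\bar d$. The added term is nonpositive with probability $1/2$, which accounts for the factor $2$.

Put $J=h'(\bar x)/\sigma$ and $S=\sigma T$, so that $\|J\|\le1$ and $\|S\|\le\theta$. The singular value in (10) equals

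$$\min_{\|d\|=1}\max_{\|v\|\le1}v^T(d+SGJd).$$

Condition on $Y$ and apply (11) with $a=S^Tv$ and $b=(I-P)Jd$. The comparison process is

$$\Phi(d,v)=v^T\big(d+S[Y,g]\,\omega(d)\big)+\|S^Tv\|\,z^Td .$$

Here $\omega(d)=(e_1^TJd,\dots,e_l^TJd,\|(I-P)Jd\|)$ has norm at most $1$. Given $Y$ and $g$, the vector $z=J^T(I-P)g'$ is centered Gaussian with covariance at most $I/n$.

Let $\varepsilon=(1-\theta)^2/10$ and consider the event

$$\|[Y,g]\|\le1+\varepsilon,\qquad\|z\|\le1+\varepsilon,\qquad\|[Y,g]^TS^Tz\|\le\varepsilon. \tag{12}$$

Given $Y$ and $g$ satisfying the first bound, the last vector is Gaussian in $\mathbb R^{l+1}$ with covariance at most $4I/n$. Standard Gaussian tail bounds [19] show that (12) fails with probability at most $3e^{-n\varepsilon^2/32}$ for $n\ge n_0(l,\theta)$.

On (12) the first inequality in (10) holds. For a unit vector $d$ put $t=|z^Td|$. The choices $v=d$ and $v=\pm z/(1+\varepsilon)$ give

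$$\max_v\Phi(d,v)\ge\max\{1-\theta-\theta t-\varepsilon,\ (1-\theta)t-2\varepsilon\}\ge(1-\theta)^2-2\varepsilon .$$

For the last step, use the first term if $t\le1-\theta$ and the second otherwise. Now (11) gives the second inequality in (10), with total failure probability at most $9e^{-n\varepsilon^2/32}$. □

The exponent $c_0$ does not depend on $l$. We may therefore run exponentially many schemes at once.

An *$\varepsilon$-list* $\mathcal L$ is a deterministic family of at most $e^{\varepsilon n}$ schemes, each with an output in $\mathbb R^n$, whose lengths are bounded independently of $n$. We write $\mathrm{dist}(x,\mathcal L)$ for the distance from $x$ to the random set of outputs. In what follows, probability bounds depend on a list only through $\varepsilon$ and the bound on the lengths.

The coefficients (2) are discontinuous at $w_i=0$. To control this, we call $x$ *$(\delta,\zeta)$-nondegenerate* if $\|w_i(x)\|\le\zeta/\sqrt n$ for at most $\delta n$ indices $i$. On $\mathcal E$, for $x,y\in\mathcal B'$ and $t>0$,

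$$\#\{i:\|w_i(x)-w_i(y)\|>t/\sqrt n\}\le2L_1^2\|x-y\|^2\,n/t^2. \tag{13}$$

**Lemma 3.5.** *For every $\varepsilon\in(0,c_0]$ there is $\delta>0$ such that for every $\zeta>0$ there is $\varepsilon'\in(0,\varepsilon/3]$ with the following property. Let $\mathcal L$ be an $\varepsilon'$-list and let $\xi$ be a fixed vector with $\|\xi\|\le1$. Then there is an $\varepsilon$-list $\mathcal L'$ such that w.o.p. every $(\delta,\zeta)$-nondegenerate $x\in\mathcal B$ with $\mathrm{dist}(x,\mathcal L)\le\varepsilon'$ is regular and satisfies*

$$\mathrm{dist}\Big(x+\lambda\big(-V^{-1}H(x)+\|H(x)\|^2\xi\big),\ \mathcal L'\Big)\le\varepsilon\quad\text{for all }V\in\partial H(x),\ \lambda\in\Lambda. \tag{14}$$

**Proof.** Let $t\in(0,1)$ be small and let $M$ be a large integer. Both are specified at the end and do not depend on $\zeta$. Fix a finite $t$-net $\Omega_t\subset\Omega$.

A *pattern* is a set $S$ of at most $2\delta n$ indices together with a map $S\to\Omega_t$. There are at most $(e|\Omega_t|/(2\delta))^{2\delta n}$ patterns. Choose $\delta$ so that this is at most $e^{\varepsilon n/3}$. Given $\zeta$, choose $\varepsilon'\le\min(t,\varepsilon/3)$ with $8L_1^2\varepsilon'^2\le\delta t^2\zeta^2$.

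For each scheme in $\mathcal L$, each pattern and each $\lambda\in\Lambda$, define a new scheme as follows. Run the old scheme to get $\bar x$. Query $h(\bar x)$, which determines $F(\bar x)$ and $H(\bar x)$. Take $(\bar a_i,\bar b_i)$ from the pattern if $i\in S$. Otherwise take it from (2) at $\bar x$, using $(1,1)$ if $w_i(\bar x)=0$. Put

$$D=(\bar A+\bar B)^{-1}\bar B,\qquad N=I-D+Df'(\bar x),\qquad T=N^{-1}D .$$

Then $\|T\|\le\kappa$, and $N^{-1}=I-T(f'(\bar x)-I)$ has norm at most $1+\kappa+\kappa L$. Moreover,

$$\bar V:=-(\bar A+\bar BF'(\bar x))=-(\bar A+\bar B)\,N\,\big(I+TGh'(\bar x)\big). \tag{15}$$

With $M$ further queries, compute

$$v_0=N^{-1}(\bar A+\bar B)^{-1}H(\bar x),\qquad v_{j+1}=-TGh'(\bar x)v_j\quad(0\le j<M).$$

Put $\bar d=\sum_{j<M}v_j$ and output $\bar x+\lambda(\bar d+\|H(\bar x)\|^2\xi)$.

For large $n$ these schemes form an $\varepsilon$-list $\mathcal L'$. Since $\varepsilon\le c_0$, Lemma 3.4 shows that w.o.p. (10) holds for all of them. By (15) and the definition of $c$, we then have

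$$s_{\min}(\bar V)\ge2c,\qquad\|v_j\|\le\Big(\frac{1+\theta}2\Big)^j\|v_0\|,\qquad\bar V\bar d+H(\bar x)=(\bar A+\bar B)Nv_M. \tag{16}$$

The middle bound holds because each $h'(\bar x)v_j$ with $j<M$ lies in the range of $P$.

Assume also $\mathcal E$. Let $x$ be as in the statement and let $V=-(A+BF'(x))\in\partial H(x)$. Choose an output $\bar x$ of $\mathcal L$ with $\|x-\bar x\|\le\varepsilon'$. Let $S$ consist of the indices with

$$\|w_i(x)\|\le\zeta/\sqrt n\quad\text{or}\quad\|w_i(x)-w_i(\bar x)\|>t\zeta/(2\sqrt n).$$

By (13), $|S|\le2\delta n$. Choose the pattern on $S$ that approximates each $(a_i,b_i)$ within $t$. For $i\notin S$, formula (2) gives

$$\|(a_i,b_i)-(\bar a_i,\bar b_i)\|\le2\|w_i(x)-w_i(\bar x)\|/\|w_i(x)\|\le t .$$

Thus $\|V-\bar V\|\le Ct$ and $\|H(x)-H(\bar x)\|\le Ct$. If $Ct\le c$, then $s_{\min}(V)\ge c$. By (16), $\|\bar d\|\le C$, and

$$\|\bar d+V^{-1}H(x)\|\le\frac1c\|V\bar d+H(x)\|\le C\Big(t+\Big(\frac{1+\theta}2\Big)^M\Big).$$

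The distance in (14) obeys a bound of the same form. Since $C$ does not depend on $t$, $M$ or $\zeta$, choosing $t$ small and $M$ large completes the proof. □

### 3.3 Nondegeneracy

We consider two cases:

**(i)** $\nu=0$ and (A3) holds;

**(ii)** $0<\nu\le\nu_0$.

**Lemma 3.6.** *Assume (i) or (ii). For every integer $K\ge0$ and $\delta>0$ there is $\zeta>0$, independent of $\alpha$ and $n$, with the following property. If $\alpha(8L)^\beta\le c^2$, then w.o.p., for every $k\le K$ such that $x^0,\dots,x^{k-1}$ are regular, $x^k$ is $(\delta,\zeta)$-nondegenerate.*

**Proof.** Put $\delta'=\delta/(K+1)$. We find $\zeta_0\ge\zeta_1\ge\cdots>0$ such that w.o.p. $x^k$ is $((k+1)\delta',\zeta_k)$-nondegenerate whenever its predecessors are regular. We use the following consequence of Hoeffding's inequality.

($*$) If $n$ independent real random variables have densities at most $b\sqrt n$, then with probability at least $1-e^{-n\delta'^2/2}$, at most $\delta'n$ of them have modulus at most $\delta'/(4b\sqrt n)$.

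For $k=0$, apply ($*$) to the $F_i(x^0)$, whose variances are at least $1/(L^2n)$.

Let $k\ge1$, and choose $s>0$ with $8L_1^2s^2\le\delta'\zeta_{k-1}^2$. If $\|x^k-x^j\|\le s$ for some $j<k$, then $x^k$ is $((k+1)\delta',\zeta_{k-1}/2)$-nondegenerate by (13). It remains to treat the event that $x^k$ is farther than $s$ from all its predecessors.

*Case (i).* Fix a sequence of step sizes in $\Lambda^k$ and run the iteration with these prescribed steps. Use $(a_i,b_i)=(1,1)$ if $w_i=0$, and a zero direction if $H=0$. Each point of this sequence is a Borel function of the values of $F$ and $F'$ at the earlier points. These values are the answers of a scheme, with $n+1$ queries per point.

By Lemma 3.3, given these answers, the components of $F$ at the new point are independent Gaussian variables. Their variance is $1/n$ times the squared distance in (A3). In particular, almost surely no component of $F$ vanishes along the sequence. So $\partial H$ is a singleton at each point, and the sequence agrees with that of the algorithm whenever the step sizes agree.

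If the $k$th point is farther than $s$ from the earlier ones, the variance is at least $\rho(k,s)^2/n$, and ($*$) applies. By Lemma 3.2, a union bound over the finite set $\Lambda^k$ covers the actual iterate.

*Case (ii).* By (8), $\|x^k-x^{k-1}\|>s$ implies $\|H(x^{k-1})\|>cs/2$. Fix $\lambda\in\Lambda$, and condition on $G$ and on everything before $\xi_{k-1}$ is drawn. On the event $\|H(x^{k-1})\|>cs/2$, the coordinates of

$$x^{k-1}+\lambda\big(\tilde d_{k-1}+\nu\|H(x^{k-1})\|^2\xi_{k-1}\big)$$

are independent and uniform on intervals of length at least $2\lambda_*\nu(cs/2)^2/\sqrt n$. Apply ($*$) and take a union bound over $\Lambda$.

In both cases we obtain a suitable $\zeta_k\le\zeta_{k-1}/2$ that does not depend on $\alpha$. Take $\zeta=\zeta_K$. □

The constant in Lemma 3.6 deteriorates as $K$ grows. Near a solution, a dimension count gives a bound that does not depend on the number of steps.

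**Lemma 3.7.** *For every $\delta\in(0,1)$ there is $\zeta\in(0,1)$ such that for every $1$-list $\mathcal L$, w.o.p. every $x\in\mathcal B$ with $\|H(x)\|\le\zeta$ and $\mathrm{dist}(x,\mathcal L)\le\zeta$ is $(\delta,\zeta)$-nondegenerate.*

**Proof.** Assume $\mathcal E$, and suppose that $x$ violates the conclusion. Let $\bar x$ be an output within $\zeta$ of $x$. Let $S$ be a set of $\lceil\delta n\rceil$ indices with $\|w_i(x)\|\le\zeta/\sqrt n$. Put $z=x-F(x)$, and let $z'$ be $z$ with its coordinates in $S$ replaced by zero. Then $\|z-z'\|\le\sqrt2\zeta$, and $z'$ lies within $C$ of the deterministic point $x^0-f(x^0)$.

We have $x-z_+=F(x)-z_-=\min(x,F(x))$, and this vector has norm at most $2\zeta$ by Lemma 2.1(a). The map $\Psi(z)=z_--f(z_+)$ is deterministic and $(1+L)$-Lipschitz. Since $Gh(x)=F(x)-f(x)$, it follows that

$$\|Gh(\bar x)-\Psi(z')\|\le C\zeta .$$

For each $S$, the possible $z'$ lie in a ball of radius $C$ and dimension at most $(1-\delta)n$. Hence $Gh(\bar x)$ lies within $C\zeta$ of a deterministic set $\mathcal D$ with

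$$|\mathcal D|\le2^n(C/\zeta)^{(1-\delta)n}.$$

Append the query $h(\bar x)$ to each scheme of $\mathcal L$. By Lemma 3.3, $Gh(\bar x)=Y\omega$ with $\|\omega\|=\|h(\bar x)\|$. When $\bar x\in\mathcal B'$, this norm lies in $[1/L,C]$. Fix a $\zeta$-net of this shell. Its size does not depend on $n$. For large $n$, $\|Y\|\le4$ except with probability $e^{-3n}$. So we may replace $\omega$ by a net point, at the cost of enlarging $C$.

For a fixed net point, $Y\omega$ has density at most $(nL^2/2\pi)^{n/2}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Therefore

$$\mathbb P\big(\mathrm{dist}(Y\omega,\mathcal D)\le C\zeta\big)\le|\mathcal D|\,(C\zeta)^n\le(C\zeta^\delta)^n .$$

The constant $C$ does not depend on the lengths of the schemes. Choose $\zeta$ with $C\zeta^\delta\le e^{-3}$, and take a union bound over the net and the at most $e^n$ schemes. □

### 3.4 The main theorem

**Theorem 3.1** (Global convergence to a solution)**.** *Let $F$ be given by (3), where (A1) and (A2) hold and $\kappa\sigma<1$. Fix $\gamma,\eta,\tau,\beta$. Assume either (i) $\nu=0$ and (A3), or (ii) $0<\nu\le\nu_0$.*

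*There are positive constants $\alpha_0,c_1,n_0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and $n\ge n_0$, with probability at least $1-e^{-c_1n}$, Algorithm NDGNM($\nu$) stops at or converges to a solution $x^*$ of the NCP, and*

$$\|H(x^k)\|\le\vartheta^k\|H(x^0)\|,\qquad\|x^k-x^*\|\le8LC_1\vartheta^{k-1}\qquad(k\ge1). \tag{17}$$

*The constants depend only on $\kappa,\sigma,L,\gamma,\eta,\tau,\beta$, and on $\rho$ in case (i) or $\nu$ in case (ii).*

*On the same event, if the sequence is infinite, then $\lambda_k=1$ for all large $k$ and*

$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^{1+\min(\beta,1)}\big),$$

*where this last estimate is not asserted to be uniform in $n$.*

**Proof.** *Choice of constants.* Lemma 3.5 with $\varepsilon=c_0$ gives a number $\delta_*$. Lemma 3.7 with $\delta_*$ gives $\zeta_*$, and Lemma 3.5 with $\zeta_*$ then gives $\varepsilon'_*$. Put $\bar\varepsilon=\frac12\min(\varepsilon_*',\zeta_*)$. Choose $K\ge1$ with $8LC_1\vartheta^{K-1}\le\bar\varepsilon$, and put $\varepsilon_K=\bar\varepsilon$.

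For $k=K-1,\dots,0$ proceed as follows. Lemma 3.5 with $\varepsilon=\varepsilon_{k+1}/2$ gives $\delta_k$. Lemma 3.6 with $K$ and $\delta_k$ gives $\zeta_k$. Lemma 3.5 with $\zeta_k$ gives a number $\varepsilon'$, which we call $\varepsilon_k$.

None of these numbers depends on $\alpha$. Choose $\alpha_0$ so that

$$\alpha_0(8L)^\beta\le c^2,\qquad\alpha_0(8L)^{1+\beta}/c^3\le\varepsilon_1/2. \tag{18}$$

*Choice of lists.* The vectors $\xi_k$ are independent of $G$, so we may condition on them when applying Lemmas 3.5 and 3.7. Let $\mathcal L_0$ consist of the scheme that outputs $x^0$ without queries. For $k<K$, let $\mathcal L_{k+1}$ be the list that Lemma 3.5 produces from $\mathcal L_k$ and $\xi=\nu\xi_k$. It is an $\varepsilon_{k+1}$-list.

We work on the intersection of $\mathcal E$, the events of Lemmas 3.5 and 3.6 for each $k<K$, and the events of Lemmas 3.5 and 3.7 for $\mathcal L_K$ with the starred constants. This intersection holds w.o.p.

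*The first $K$ steps.* We claim that for $k\le K$ the points $x^0,\dots,x^{k-1}$ are regular and $\mathrm{dist}(x^k,\mathcal L_k)\le\varepsilon_k$. This is clear for $k=0$. Suppose that it holds for some $k<K$.

By Lemmas 3.2 and 3.6, $x^k$ lies in $\mathcal B$ and is $(\delta_k,\zeta_k)$-nondegenerate. By Lemma 3.5 it is regular, and then $\lambda_k\in\Lambda$ by Lemma 3.2. By (8) and (18), $x^{k+1}$ is within $\varepsilon_1/2\le\varepsilon_{k+1}/2$ of

$$x^k+\lambda_k\big(-V_k^{-1}H(x^k)+\nu\|H(x^k)\|^2\xi_k\big).$$

By (14), this point is within $\varepsilon_{k+1}/2$ of $\mathcal L_{k+1}$. The claim follows.

*All later steps.* Let $k\ge K$ and suppose that $x^0,\dots,x^{k-1}$ are regular. By Lemma 3.2 and the choice of $K$, we have $x^k\in\mathcal B$, $\|H(x^k)\|\le\zeta_*$ and $\|x^k-x^K\|\le\bar\varepsilon$. Hence $\mathrm{dist}(x^k,\mathcal L_K)\le\min(\varepsilon'_*,\zeta_*)$. By Lemma 3.7, $x^k$ is $(\delta_*,\zeta_*)$-nondegenerate, and by Lemma 3.5 it is regular.

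So every iterate is regular. If the algorithm stops, it stops at a solution. Otherwise (7) shows that the iterates form a Cauchy sequence whose limit $x^*$ satisfies $H(x^*)=0$. In both cases (17) holds.

*Local order.* Put $t_k=\|x^k-x^*\|$. Lemma 2.1(c) and $s_{\min}(V_k)\ge c$ show that $\|H(x^k)\|$ is of exact order $t_k$, and that

$$x^k-V_k^{-1}H(x^k)-x^*=O(t_k^2).$$

By (8), $x^k+d_k-x^*=O(t_k^{1+\min(\beta,1)})$. Consequently $\psi(x^k+d_k)=o(\psi(x^k))$ and $\nabla\psi(x^k)^Td_k=-(2+o(1))\psi(x^k)$. Since $\gamma<1/2$ and $R_k\ge\psi(x^k)$, the unit step satisfies (5) for all large $k$. □

In particular, $O(\log(1/\varepsilon))$ iterations give $\|H(x^k)\|\le\varepsilon$, with a constant independent of $n$. Taking $h(x)=(\sigma x,\varrho)$ gives the linear case.

**Corollary 3.1.** *Let $f(x)=M_0x+q_0$ satisfy (A1) with $x^0=0$. Let the square matrix $G_1$ and the vector $g$ have independent $N(0,1/n)$ entries. Fix $\varrho>0$ and $0<\sigma<1/\kappa$. Then case (ii) of Theorem 3.1 applies to the linear complementarity problem with data $M_0+\sigma G_1$ and $q_0+\varrho g$.*

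For $M_0=I$ this covers every $\sigma<1$, whereas monotonicity is lost at $\sigma=1/\sqrt2$.

## 4. Spurious minimizers and sharpness

In this section $f(x)=x-\hat x$ with $\hat x=(n,\dots,n)^T$, so that $m=\kappa=1$. Multiplying $f$ and $h$ by a positive constant gives examples for any other modulus. Since $0\le\phi(a,b)+b\le b^2/(2a)$ for $a>0$, we have

$$\|H(x)+F(x)\|\le\|F(x)\|^2/n\qquad\text{if }\|x-\hat x\|\le n/2. \tag{19}$$

Both examples contain a small multiple of $h_0$, so they satisfy (A3). Let $G_0$ be the corresponding block of $G$. By the Sudakov-Fernique inequality, the expected supremum of $\|G_0h_0\|$ over the ball of radius $j$ about $\hat x$ is at most $\sqrt2(1+j)$. The supremum exceeds this by $j$ with probability at most $e^{-nj^2/2}$. Summing over $j\ge1$ shows that w.o.p.

$$\|G_0h_0(x)\|\le4(1+\|x-\hat x\|)\qquad\text{for all }x. \tag{20}$$

**Theorem 4.1.** *Let $\sigma\in(0,1)$, $s\in(0,1/4]$ and $\mathcal S=\{x:3s\le\|x-\hat x\|\le1/s\}$. There is $h$ such that (A1)–(A3) hold for every $x^0\in\mathcal S$, with $\kappa=1$ and with $L$ and $\rho$ depending only on $\sigma$ and $s$, and such that the following holds w.o.p. Every point of $\mathcal S$ is within distance $s$ of a local minimizer of $\psi$ that does not solve the NCP. In particular, there are at least $s^{-2n}-3^n$ such minimizers, and $F$ is not a $P_0$-function.*

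**Proof.** Put $\ell=\frac s{12}e^{-1-392/\sigma^2}$. Let $\mathcal Z$ be a maximal $3\ell$-separated subset of the ball of radius $1/s+1$ about $\hat x$. Fix a smooth $\chi:[0,\infty)\to[0,1/2]$ with $|\chi'|\le1$ that equals $1/2$ near $0$ and vanishes on $[1,\infty)$. Define

$$h_z(x)=\frac{\sigma\ell}2\,\chi\Big(\frac{\|x-z\|}\ell\Big),\qquad h=\big((h_z)_{z\in\mathcal Z},\ \varrho h_0\big),$$

where $0<\varrho\le\sigma/2$ and $4\varrho(3+1/s)\le\ell$. The $h_z$ have disjoint supports, so (A2) holds.

Let $g_z$ be the column of $G$ that multiplies $h_z$. By (20), for $\|x-z\|\le\ell$ we have

$$\|F(x)-(x-\hat x)-h_z(x)g_z\|\le\ell .$$

Put $r_z=\|z-\hat x\|$. Call $z$ *deep* if $r_z\ge2s$ and

$$\Big\|g_z+\frac{28}\sigma\cdot\frac{z-\hat x}{r_z}\Big\|\le2 .$$

Let $z$ be deep. Then $F$ is bounded independently of $n$ on the ball $\|x-z\|\le\ell$, so (19) gives $\|H+F\|\le\ell$ there for large $n$. As $h_z(z)=\sigma\ell/4$, we obtain

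$$\|H(z)\|\le r_z-4\ell,\qquad\|H(x)\|\ge r_z-3\ell\quad\text{if }\|x-z\|=\ell,$$

and $\|H(x)\|\ge r_z-11\ell>0$ throughout the ball. Thus $\psi$ has a local minimizer inside the ball, and this minimizer is not a solution.

The vectors $g_z$ are independent. Translating a symmetric set by $v$ multiplies its $N(0,I/n)$-measure by at least $e^{-n\|v\|^2/2}$. So each $z$ with $r_z\ge2s$ is deep with probability at least $\frac12e^{-392n/\sigma^2}$.

Fix $y\in\mathcal S$. The balls of radius $3\ell$ about the points of $\mathcal Z$ cover the ball of radius $s/4$ about $y$. By volume, at least $(s/12\ell)^n$ points of $\mathcal Z$ lie within $s/4+3\ell$ of $y$, and all of them have $r_z\ge2s$. The probability that none is deep is at most $\exp(-e^n/2)$.

A union bound over an $s/4$-net of $\mathcal S$ proves the first assertion, since $s/2+4\ell\le s$. The count follows by comparing volumes, and the last assertion follows from Lemma 2.1(d). □

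Theorem 3.1 applies to these problems. With light damping, the method therefore reaches a solution from any fixed $x^0\in\mathcal S$, although spurious minimizers are $s$-dense in $\mathcal S$. Started at one of those minimizers, it stops at once. So the independence of $x^0$ and $G$ cannot be dropped.

**Theorem 4.2.** *For every $\sigma>1$ there are $\varepsilon>0$ and a problem satisfying (A1)–(A3) with $\kappa=1$ that has the following property. For any fixed parameters of Algorithm NDGNM($\nu$), w.o.p. the NCP has a solution, but $\|H(x^k)\|\ge\varepsilon/2$ for all $k$.*

**Proof.** Choose $\varepsilon\in(0,1/20]$ with $(1+3\varepsilon)^2+(\varepsilon/6)^2\le\sigma^2$. Put $x^0=\hat x$ and

$$t(x)=\sqrt{1+\|x-\hat x\|^2},\qquad h(x)=\Big((1+3\varepsilon)\,t(x),\ \frac\varepsilon6\,h_0(x)\Big).$$

Then (A1)–(A3) hold. Let $g$ be the first column of $G$. W.o.p. we have (20), $\|g_-\|\le3/4$, and $1+2\varepsilon\le(1+3\varepsilon)\|g\|\le3/2$. By (20), the $h_0$-term of $F(x)$ has norm at most $\varepsilon t(x)$. Hence

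$$\varepsilon t(x)\le\|F(x)\|\le3t(x)\qquad\text{for all }x .$$

For large $n$, (19) gives $\|H(x^0)\|\le4$, and $\|H(x)\|\ge\varepsilon t(x)/2$ whenever $\|x-\hat x\|\le\sqrt n$.

Suppose that $\|x^k-\hat x\|\le\sqrt n$. By (6), $\|H(x^k)\|\le4$. Therefore $\|x^k-\hat x\|\le8/\varepsilon$ and $\|H(x^k)\|\ge\varepsilon/2$. It follows that

$$\|d_k\|\le\frac{\|H(x^k)\|}{2\sqrt{\mu_k}}+16\nu\le\frac2{\sqrt{\alpha(\varepsilon/2)^\beta}}+16\nu .$$

So $\|x^{k+1}-\hat x\|\le\sqrt n$ for large $n$. By induction, $\|H(x^k)\|\ge\varepsilon/2$ for all $k$.

It remains to show solvability. For $x\ge0$,

$$x^TF(x)\ge\|x\|\Big(\|x\|-\|\hat x\|-\big(\tfrac34(1+3\varepsilon)+\varepsilon\big)t(x)\Big).$$

Since $\frac34(1+3\varepsilon)+\varepsilon<1$, the right side is positive when $\|x\|=b$ for some large $b$. By Brouwer's theorem, the variational inequality for $F$ on $\{x\ge0:\|x\|\le b\}$ has a solution $x$. Testing it with the point $0$ gives $x^TF(x)\le0$. Hence $\|x\|<b$, and $x$ solves the NCP. □

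The condition $\kappa\sigma<1$ is thus sharp for the class as a whole, although particular problems may remain easy beyond it. We do not treat $\kappa\sigma=1$ or non-Gaussian fields, and we do not claim that the solution is unique. The constant $\alpha_0$ produced by the proof is very small, and we do not know whether a restriction on $\alpha$ is necessary.
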